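\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conjecture}[thm]{Conjecture}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\Sha}{Sha}

\title{\large\bf Elliptic Curves of Higher Rank over $\F_q(t)$, Jacobi Ensembles \& L-functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How often does the L-function of an elliptic curve vanish to order $r$ at the central point, and where are its other zeros when it does? We answer both questions for the elliptic curves over $\F_q(t)$ whose elliptic surface is an ordinary K3 surface, as $q\to\infty$ in characteristic $p\geq23$. For $1\leq r\leq18$, the proportion of rank $r$ is asymptotic to $q^{-(r-1)/2}$ times a product of local densities. This is the exponent suggested by the heuristic of Park, Poonen, Voight and Wood. The other zeros follow a Jacobi ensemble with parameter $r/2$ at the central point. For $r\geq2$ this law does not come from a classical compact group, and it is neither the independent model nor the interaction model. We deduce the joint moments of the leading Taylor coefficient and the next one. For $r=2$ and $q\geq p^3$, these results hold without the ordinarity condition. Finally, for $2\leq r\leq17$, a large fixed prime divides the order of the Tate--Shafarevich group of these curves more often than Delaunay's heuristic predicts.
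\end{abstract}

\tableofcontents

\section{Motivation}

Throughout, $q$ is a power of a prime $p\geq23$, and $p$ may vary as $q\to\infty$. Let $\mathcal F_q$ be the set of Weierstrass equations
\[
E:\ y^2=x^3+A(t)x+B(t),\qquad A,B\in\F_q[t],\quad \deg A\leq8,\quad \deg B\leq12,
\]
that have non-zero discriminant and are minimal at every place, including $\infty$. These are the curves of height two. Their elliptic surfaces are K3 surfaces, and $|\mathcal F_q|\sim q^{22}$.

The L-function $L(E,T)\in\Z[T]$ has degree at most $20$. The zeros of $\Lambda_E(T)=L(E,T/q)$ lie on the unit circle, and the central point is $T=1$. We call $E$ \emph{ordinary} if its surface is ordinary. This is the generic case, and it means that $p$ does not divide the coefficient of $T$ in $L(E,T)$. For such a curve, the rank of $E(\F_q(t))$ equals the order of vanishing of $\Lambda_E$ at $1$ and is at most $18$.

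Let $\mathcal F_q(r)$ be the set of ordinary curves of rank $r$. Define $r_-\in\{0,1\}$ by $r_-\equiv r \bmod 2$, and put
\[
r_+=r,\qquad N=\frac{20-r-r_-}{2},\qquad b=r_--\frac12 .
\]
If $E\in\mathcal F_q(r)$ and $\deg\Lambda_E=20$, then
\[
\Lambda_E(T)=(1-T)^r(1+T)^{r_-}\prod_{j=1}^N\left(1-2T\cos\theta_j+T^2\right),
\]
and we set $x_j(E)=\sin^2(\theta_j/2)$. The curves with $\deg\Lambda_E<20$ will be negligible, and for them we set $x_j(E)=0$. Write $c_k(E)$ for the coefficient of $\theta^k$ in $e^{-10i\theta}\Lambda_E(e^{i\theta})$. We will find the $q\to\infty$ asymptotics of
\[
\mathfrak N_q^r(\phi)=\frac1{|\mathcal F_q|}\sum_{E\in\mathcal F_q(r)}\phi\big(x_1(E),\ldots,x_N(E)\big)
\]
and
\[
\mathfrak L_q^r(s,h)=\frac1{|\mathcal F_q(r)|}\sum_{E\in\mathcal F_q(r)}|c_r(E)|^{s-h}\,|c_{r+2}(E)|^h .
\]
The second average is the higher rank analogue of the joint moments studied by Gunes \cite{Gunes}, and later in \cite{AGKW,ABKSW}. In those papers, Jacobi ensembles with general parameters arise from weighting Haar measure by a power of the central value. We will see that such ensembles also govern \emph{unweighted} families of L-functions.

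\subsection{Random Matrix Theory \& Ranks}

Deligne's equidistribution theorem describes the zeros in a whole family over $\F_q(t)$ by Haar measure on a compact group \cite{KS}. For elliptic curves the group is orthogonal, so almost all curves have rank $0$ or $1$. Quantitative versions bound the proportion of rank at least $2$ by a small negative power of $q$ \cite{FLR}. They do not give its order of magnitude, and they say nothing about the zeros of these rare curves.

For the frequency there are precise heuristics. Conrey, Keating, Rubinstein and Snaith \cite{CKRS} predicted the number of quadratic twists of rank $2$ by discretising the characteristic polynomial of an orthogonal matrix. In the same way, Watkins \cite{Watkins} predicted a proportion $\mathsf H^{-1/24+o(1)}$ of rank $2$ among the curves over $\Q$ of height at most $\mathsf H$. This method is inconclusive for rank $3$ \cite{CRSW}. A different model, due to Park, Poonen, Voight and Wood \cite{PPVW}, gives $\mathsf H^{-(r-1)/24+o(1)}$ for rank $r$. In these predictions $\mathsf H^{1/12}$ is the typical size of $|\Sha|$ times the regulator. In $\mathcal F_q$ that size is $q$, so the predicted proportion is about $q^{-(r-1)/2}$.

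For the zeros, two models have been studied \cite{Miller,Snaith}. The \emph{independent model} adds an identity block to a Haar orthogonal matrix. The \emph{interaction model} sets $r$ eigenvalues equal to $1$ in the Weyl density. For even $r$, they give the variables $x_j$ the weights $x^{-1/2}$ and $x^{r-1/2}$ near $0$. Miller \cite{Miller} asked which model describes curves whose rank exceeds that of their family by two, and suggested the interaction model.

\subsection{Main Results}

\begin{defn}
For $a,b>-1$, the Jacobi ensemble is the probability measure on $[0,1]^N$ with density proportional to
\[
\prod_{j=1}^Nx_j^a(1-x_j)^b\prod_{j<k}(x_j-x_k)^2 .
\]
We write $\mathbb E_N^{(a,b)}$ for its expectation.
\end{defn}

The orthogonal and symplectic groups give only $a=\pm\frac12$.

\begin{thm}\label{main}
Let $1\leq r\leq18$, and let $\phi$ be a continuous symmetric function on $[0,1]^N$. As $q\to\infty$ through powers of primes $p\geq23$, the ordinary curves of rank $r$ satisfy
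\[
\mathfrak N_q^r(\phi)=q^{-\frac{r-1}2}\Big(\mathfrak S_r(q)\,\mathbb E_N^{(r/2,\,b)}[\phi]+o(1)\Big).
\]
Here $\mathfrak S_r(q)$ is the product of local densities \eqref{eq:series}, and it lies between two positive absolute constants. If $r=2$ and $q\geq p^3$, the same formula holds for the sum over all curves of rank $2$ in $\mathcal F_q$, ordinary or not.
\end{thm}

Taking $\phi=1$ confirms the predicted exponent for every positive rank that an ordinary curve can have. We know of no earlier result of this kind for a non-isotrivial family. The theorem also answers Miller's question in this family. In rank $2$ the parameter is $a=1$, whereas the two models give $-\frac12$ and $\frac32$.

\begin{cor}\label{cor}
Let $1\leq r\leq18$, $a=r/2$, and let $0\leq h\leq s$ be real. As $q\to\infty$ with $p\geq23$, the average $\mathfrak L_q^r(s,h)$ tends to
\begin{multline*}
2^{(20-r)s}\prod_{j=1}^{N}\frac{\Gamma(a+s+j)\,\Gamma(a+b+N+j)}{\Gamma(a+j)\,\Gamma(a+b+s+N+j)}\\
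\times\mathbb E_N^{(a+s,\,b)}\Bigg[\bigg(\frac r{24}+\frac{r_-}8+\sum_{j=1}^N\frac1{4x_j}\bigg)^{h}\Bigg].
\end{multline*}
If $r=2$ and $q\geq p^3$, the average over all curves of rank $2$ has the same limit.
\end{cor}

The sum $\sum_j1/x_j$ is the statistic whose large $N$ limit is described by Painlev\'e III in \cite{Gunes,AGKW}. Letting $N\to\infty$ in the Jacobi ensemble suggests the following.

\begin{conjecture}
Let $r\in\{2,3\}$, and order the elliptic curves over $\Q$ of rank $r$ by height. Let $N_E$ be the conductor, and let $\gamma_j>0$ be the ordinates of the zeros of $L(E,s)$. Then the points $(\frac12\gamma_j\log N_E)^2$ converge in law to the Bessel point process with parameter $r/2$.
\end{conjecture}

Our second result concerns the Tate--Shafarevich group. Delaunay's heuristic \cite{Delaunay}, in the form of \cite[Conjecture 1.7 and Theorem 3.11]{BKLPR}, says that a prime $\ell$ divides $|\Sha|$ for a proportion
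\[
1-\prod_{i>r}\left(1-\ell^{1-2i}\right)=\ell^{-2r-1}\left(1+O(\ell^{-2})\right)
\]
of the curves of rank $r$. In our family this is too small when $2\leq r\leq17$ and $\ell$ is large.

\begin{thm}\label{sha}
There is an absolute constant $C$ such that, for $2\leq r\leq17$ and every prime $\ell\geq23$,
\[
\liminf_{\substack{q\to\infty\\ p\geq23,\ p\neq\ell}}\frac{\left|\{E\in\mathcal F_q(r):\ \ell\text{ divides }|\Sha(E)|\}\right|}{|\mathcal F_q(r)|}\geq\ell^{-r-2}\Big(1-\frac C\ell\Big).
\]
\end{thm}

\begin{rmk}
The heuristics above concern a fixed field and growing height. We fix the height and let $q$ grow, so we test their analogues and do not settle them. Outside the case $r=2$, $q\geq p^3$, we do not count non-ordinary curves. Theorem \ref{main} then gives only a lower bound for the number of all curves of rank $r$.
\end{rmk}

The proofs do not use monodromy. A theorem of Taelman \cite{Taelman} turns curves into lattices with an isometry. We count those with a given L-function by a mass formula, and then average over L-functions. For abelian varieties, mass formulas of this type are due to Gekeler \cite{Gekeler} and to Achter, Altu\u g, Garcia and Gordon \cite{AAGG}, and an average over Weil polynomials is studied in \cite{MaYap}.

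The difficulty here is that our isometries have a repeated eigenvalue and our set of curves is thin. We need a bound for singular orbital integrals that is almost sharp uniformly in the prime. Such bounds are known for a fixed prime, and uniformly with the loss of a power of the prime \cite[Appendices A and B]{ST}. Proposition \ref{uniform} makes this loss arbitrarily small.

\section{Proof of Theorem \ref{main}}

We begin by passing from curves to lattices. The \emph{mass} of a collection of objects is the sum of $1/|\Aut|$ over its isomorphism classes. A \emph{root} is a lattice vector of square $-2$. We write $M_\ell=M\otimes\Z_\ell$, and we fix an embedding $\iota:W(\F_q)\to\mathbb C$.

\begin{defn}\label{def:pair}
Let $M$ be an even lattice of rank $n$ with $p\nmid\det M$. A semisimple isometry $\gamma$ of $M\otimes\Z[1/p]$, with eigenvalues of modulus $1$, is \emph{ordinary} if
\[
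M_p=M^{(-1)}\oplus M^{(0)}\oplus M^{(1)},\qquad \gamma M^{(i)}=q^iM^{(i)},
\]
with ranks $1,n-2,1$, and the real plane underlying $(M^{(-1)}\oplus M^{(1)})\otimes_\iota\mathbb C$ is positive definite. If $M$ has signature $(2,n-2)$, we call $(M,\gamma)$ a \emph{pair}.
\end{defn}

We use the following result of Taelman \cite[Theorems A, B and 4.6]{Taelman}, which builds on work of Nygaard and Yu.

\begin{quote}
Let $\mathcal X$ be an ordinary K3 surface over $\F_q$. The second cohomology $\mathbb H$ of its canonical lift is even unimodular of signature $(3,19)$, and $\gamma=\mathrm{Frob}/q$ is an ordinary isometry. The geometric Picard group consists of the vectors fixed by a power of $\gamma$. The ample cone $\mathcal K$ is a $\gamma$-stable chamber for the roots of this group. The functor $\mathcal X\mapsto(\mathbb H,\gamma,\mathcal K)$ is fully faithful. Its image contains every such triple in which $\mathcal K$ has a lattice vector of square less than $p-4$.
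\end{quote}

The positivity in Definition \ref{def:pair} is implicit in \cite{Taelman}. It says that the slope decomposition is the Hodge decomposition of a K3 surface; see \cite[Proposition 3.4]{Taelman} and compare \cite{BT}.

For an ordinary $E\in\mathcal F_q$, the fibre class $\mathsf f$ and the zero section $\mathsf o$ span a hyperbolic plane $\mathbb U$. Its complement is a pair $(M,\gamma)$ with $M$ unimodular of rank $20$. For any such pair, let $R$ be the lattice spanned by the roots of $M$ that are fixed by a power of $\gamma$. For the pair of $E$, it is spanned by the fibre components that miss $\mathsf o$, and $\Lambda_E(T)=\det(1-T\gamma\,|\,R^\perp)$. These components determine $\mathcal K$, so each pair comes from $O(1)$ elliptic surfaces.

Conversely, suppose that $R=0$, and put $\mathbb H=\mathbb U\perp M$. Up to sign, every root of the Picard lattice is $\alpha\mathsf f+\beta\mathsf o+m$ with $m\in M$, $\beta\geq1$ and $\alpha\geq\beta-1$. It has positive product with $k\mathsf f+\mathsf o$ for all real $k\geq3$. These vectors therefore lie in one $\gamma$-stable chamber, and $(3\mathsf f+\mathsf o)^2=4$. We obtain a K3 surface on which $\mathsf f$ is nef and $\mathsf o$ is a curve of degree $1$, that is, an elliptic fibration with a section. Hence ordinary elliptic K3 surfaces with irreducible geometric fibres are equivalent to unimodular pairs of rank $20$ with $R=0$.

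Isomorphisms of elliptic surfaces correspond to the action of $PGL_2(\F_q)\times\F_q^\times$ on $\mathcal F_q$. For any set of isomorphism classes, therefore,
\begin{equation}\label{eq:proportion}
\text{proportion in }\mathcal F_q=(1+o(1))\,q^{-18}\cdot\text{mass}.
\end{equation}

Next we describe the characteristic polynomials. For a monic $g$ of degree $N$, put $Q_g(T)=T^Ng(T+T^{-1}+2)$. In any pair, exactly two eigenvalues are not $p$-adic units, and they are complex conjugates. By Kronecker's theorem, the characteristic polynomial is $Q_g\Phi$, with $Q_g$ irreducible and $\Phi$ a product of cyclotomic polynomials. Moreover
\[
f(z):=qg(z)=qz^N-a_1z^{N-1}+\cdots+(-1)^Na_N
\]
has integer coefficients, $p\nmid a_1$, and its roots $z_j=4(1-x_j)$ lie in $(0,4)$. We put
\[
V=M\otimes\Q,\quad V_0=\ker Q_g(\gamma),\quad V_\pm=\ker(\gamma\mp1),\quad \delta_+=f(4),\quad \delta_-=a_N .
\]
The space $V_0$ is a hermitian line over the CM field $K=\Q[T]/(Q_g)$, whose real subfield we call $K^+$. Modulo squares, $\det V_0=Q_g(1)Q_g(-1)=\delta_+\delta_-$.

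The main case is that of $M$ unimodular of rank $20$ and
\[
\Phi=\Phi_r:=(T-1)^r(T+1)^{r_-}.
\]
An isometry of an even unimodular $\Z_\ell$-lattice has unit spinor norm, so the spinor norm of $\gamma$ is $\pm q$. By Zassenhaus's formula \cite{Zassenhaus}, it also equals $\det V_-\cdot\det(1+\gamma\,|\,V_-^\perp)$. Since $V_\pm$ are negative definite, we get
\begin{equation}\label{eq:det}
\det V_\pm=(-2)^{r_-}\delta_\pm\quad\text{modulo squares}.
\end{equation}
In particular $\delta_-$ is a square when $r$ is even, as in \cite{EJ}. So we write $a_N=w$ for odd $r$ and $a_N=w^2$ for even $r$, and use the coordinates $\ba=(a_1,\ldots,a_{N-1},w)$. They lie in the box
\[
\mathcal B:\quad 1\leq a_i\leq8^Nq,\quad 1\leq w\leq8^Nq^{(1+r_-)/2},\qquad |\mathcal B|\asymp q^{(19-r)/2}.
\]
Let $\mathcal A\subset\mathcal B$ be the set where $f$ is irreducible, has all its roots in $(0,4)$, and $p\nmid a_1$. For $\ba\in\mathcal A$, let $\mathcal M(\ba)$ be the mass of the unimodular pairs with characteristic polynomial $Q_g\Phi_r$. Most of this section is devoted to the following result.

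\begin{thm}\label{lattice}
With the notation of Theorem \ref{main},
\[
\sum_{\ba\in\mathcal A}\mathcal M(\ba)\,\phi(x_1,\ldots,x_N)=q^{18-\frac{r-1}2}\Big(\mathfrak S_r(q)\,\mathbb E_N^{(r/2,\,b)}[\phi]+o(1)\Big).
\]
\end{thm}

We first fix measures, for general $M$ and $\Phi$. Let $G=O(V)$, and let $H$ be the centraliser of $\gamma$. It is a product of unitary groups and of $O(V_\pm)$. The form $\langle e,e'\rangle=-\frac12\mathrm{tr}(ee')$ is non-degenerate on the Lie algebras $\mathfrak g$ and $\mathfrak h$. At a place $v$, a basis $e_i$ of $\mathfrak h$ gives the measure $|\det\langle e_i,e_j\rangle|_v^{1/2}\prod dy_i$ in the coordinates $\sum y_ie_i$. It does not depend on the basis. Let $\mu_v$ be the corresponding Haar measure on $H(\Q_v)$, multiplied by $\frac12$ for each of $V_+$, $V_-$ that is non-zero.

By the product formula, these measures compute Tamagawa numbers \cite{Weil}. The volume $\mathrm{Tam}(H)$ of $H(\Q)\backslash H(\mathbb A)$ has a factor $2$ for each unitary group, $1$ for each orthogonal group in at least two variables, and $\frac12$ for each orthogonal group in one variable. The Hasse principle holds for all these factors. Hence the pairs that are everywhere locally isomorphic to $(M,\gamma)$ have mass
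\begin{equation}\label{eq:genus}
\frac{\mathrm{Tam}(H)}{\mu_\infty(H(\mathbb R))}\prod_\ell\frac1{\mu_\ell(\Aut(M_\ell,\gamma))}.
\end{equation}
Products over primes are always taken in increasing order.

Put $D(g)=\det(1-\Ad\gamma\,|\,\mathfrak g/\mathfrak h)$. Let $m_g$ be the product of $Q_g$ and the distinct irreducible factors of $\Phi$, and call $g$ \emph{regular} if $m_g$ is separable. For regular monic $g\in\Z_\ell[z]$, define
\[
I_\ell(g)=|D(g)|_\ell^{1/2}\sum_\gamma\frac1{\mu_\ell(\Aut(M_\ell,\gamma))}.
\]
The sum runs over the conjugacy classes of semisimple $\gamma\in O(M_\ell)$ with characteristic polynomial $Q_g\Phi$.

\begin{prop}\label{uniform}
Fix a non-degenerate integral lattice $M$, a product $\Phi$ of cyclotomic polynomials, and $\epsilon>0$. Let $\ell$ be any prime, let $g$ be regular, and put $v=v_\ell(\disc m_g)$. Then $I_\ell$ is constant on the class of $g$ modulo $\ell^{2v+1}$, and
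\[
I_\ell(g)\ll\ell^{\epsilon(v+1)}
\]
uniformly in $\ell$ and $g$.
\end{prop}

\begin{proof}
We will bound all moments of $I_\ell$ by showing that a form on a fibre power has mild poles. This use of singularities to control $\ell$-adic densities is in the spirit of Aizenbud and Avni \cite{AA}.

\textbf{Step 1: local constancy.} Let $g'\equiv g\bmod\ell^{2v+1}$, and let $\mathcal R=\Z_\ell[T]/(m_g)$, with the involution $T\mapsto T^{-1}$. The derivative of $m_g$ divides $\ell^v$ in $\mathcal R$. By Newton's method, $m_{g'}$ has a unique root $T'$ in $T+\ell^{v+1}\mathcal R$. Uniqueness shows that the involution inverts $T'$, and that $T'=T$ on the cyclotomic factors. By Nakayama's lemma, $T'$ generates $\mathcal R$.

Thus $\gamma\mapsto T'(\gamma)$ is a bijection between the classes for $g$ and for $g'$. It preserves centralisers and the spaces $V_\pm$. Each eigenvalue moves by less than its distance to the others, so $|D|_\ell$ is also unchanged.

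\textbf{Step 2: a form on the fibre power.} Let $\mathcal O_g\subset G$ be the variety of semisimple elements with characteristic polynomial $Q_g\Phi$. Geometrically it is one conjugacy class, and the orbit map identifies its tangent space at $\gamma$ with $\mathfrak h^\perp$. Let $\omega_g$ be the section of the square of the canonical bundle whose value on a basis $e_i$ of $\mathfrak h^\perp$ is $D(g)\det\langle e_i,e_j\rangle$. The volume of $O(M_\ell)$ is $\asymp1$ uniformly in $\ell$, so
\[
I_\ell(g)\asymp\int_{\mathcal O_g\cap O(M_\ell)}|\omega_g|^{1/2}.
\]
Fix $k\geq1$. Let $Z\subset\mathbb A^N\times G^k$ be the closure of the set of $(g,\gamma_1,\ldots,\gamma_k)$ with $g$ regular and all $\gamma_i\in\mathcal O_g$. Put $\Omega=(dg)^{2}\otimes\omega_g\otimes\cdots\otimes\omega_g$, with $k$ factors $\omega_g$. Both $Z$ and $\Omega$ are defined over $\Q$, and
\begin{equation}\label{eq:moment}
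\int_{\Z_\ell^N}I_\ell(g)^k\,dg\ll_k\int_{Z(\Z_\ell)}|\Omega|^{1/2}.
\end{equation}

\textbf{Step 3: a cover on which $\Omega$ is regular.} We work over $\mathbb C$ and use a variant of the Grothendieck--Springer resolution. Let $P\subset G$ be the stabiliser of a flag of isotropic subspaces of dimensions $1,\ldots,N$. It has a Levi factor $\mathbb G_m^N\times O(n-2N)$ and a unipotent radical $U$, with opposite $U^-$. Let $\mathcal C\subset O(n-2N)$ be the semisimple class with characteristic polynomial $\Phi$. It is smooth and closed.

Let $\widetilde Z$ be the family over $\mathbb G_m^N$ whose fibre at $\tau$ is
\[
\big(G\times^P(\tau\,\mathcal C\,U)\big)^k .
\]
It is smooth. Let $g$ have the roots $\tau_j+\tau_j^{-1}+2$. Conjugation defines a map $\widetilde Z\to Z$, which is proper because $G/P$ is projective and $\tau\mapsto g$ is finite. For regular $g$ it identifies the fibre at $\tau$ with $\mathcal O_g^k$. So it is surjective and generically finite.

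To see that the pullback of $\Omega$ is regular, it suffices to treat one factor $\omega_g$. By $G$-invariance we may work in the chart
\[
(u^-,\xi,u)\mapsto u^-\,\tau\xi u\,(u^-)^{-1},\qquad (u^-,\xi,u)\in U^-\times\mathcal C\times U .
\]
For regular $g$, write $\tau\xi u=u_1\tau\xi u_1^{-1}$ with $u_1\in U$. In the coordinates $(u^-,\xi,u_1)$ we have $\omega_g=D(g)\,(du^-du_1)^2\,\omega_{\mathcal C}$, where $\omega_{\mathcal C}$ is an invariant form on $\mathcal C$ that does not depend on $\tau$. The map $u_1\mapsto u$ has Jacobian
\[
J=\det\left(\Ad(\tau\xi)^{-1}-1\,|\,\mathfrak u\right).
\]
Splitting $\mathfrak g/\mathfrak h$ into $\mathfrak u$, $\mathfrak u^-$ and the tangent space of $\mathcal C$ gives
\[
D(g)=\text{const}\cdot\det(\Ad(\tau\xi)\,|\,\mathfrak u)\,J^2 .
\]
The factors $J^2$ cancel. Hence $\omega_g$ is a monomial in $\tau$ times $(du^-du)^2\omega_{\mathcal C}$, which is regular for all $\tau$.

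\textbf{Step 4: conclusion.} Choose a resolution $Z'\to Z$ over $\Q$ on which the divisor $\sum k_iD_i$ of $\Omega$ has simple normal crossings. Each geometric component of $D_i$ is dominated by a divisor on a smooth modification of $\widetilde Z$, with some ramification index $e$. The order of $\Omega$ along that divisor is $ek_i+2(e-1)$, and it is non-negative by Step 3. Hence $k_i\geq-1$.

So $|\Omega|^{1/2}$ is locally at most a constant times $\prod|y_i|^{-1/2}\,dy$, and the right side of \eqref{eq:moment} is finite for each $\ell$. For all but finitely many $\ell$, the resolution and the divisor have good reduction. There are then $O(\ell^{\dim Z-j})$ points of $Z'(\F_\ell)$ on exactly $j$ of the $D_i$. The residue disc of each contributes $O(\ell^{-\dim Z+j/2})$. Thus \eqref{eq:moment} is $O_k(1)$ uniformly in $\ell$.

By Step 1, $I_\ell(g)^k\,\ell^{-(2v+1)N}\ll_k1$. We finish by taking $k\geq2N/\epsilon$.
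\end{proof}

\begin{prop}\label{upper}
Fix $\Phi$, $\epsilon>0$, and a genus of even lattices of signature $(2,n-2)$. The pairs $(M,\gamma)$ with $M$ in this genus and a given characteristic polynomial $Q_g\Phi$ have mass $O(q^{n/2-1+\epsilon})$.
\end{prop}

\begin{proof}
We sum \eqref{eq:genus} over the local isomorphism classes. Let $\Sigma$ consist of the primes that divide $2p\det M$ or the numerator of $\disc m_g$. Their product is $q^{O(1)}$.

For $\ell\notin\Sigma$, the lattice $M_\ell$ is a sum of unimodular hermitian lattices over unramified algebras and of unimodular lattices in $V_\pm$. Hence there are $O(q^\epsilon)$ choices for the square classes $\det V_\pm$, and they determine all these local classes. The local volume is $|H^\circ(\F_\ell)|\,\ell^{-\dim H}$. Up to a factor $O(q^\epsilon)$, the product of the inverse volumes is a product of boundedly many values $L(1,\chi)$. Each $\chi$ is a non-trivial quadratic Hecke character, of conductor $q^{O(1)}$, over a field of bounded degree and discriminant $q^{O(1)}$. So these values are $O(q^\epsilon)$.

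A prime $\ell\in\Sigma$ other than $p$ contributes $|D|_\ell^{-1/2}I_\ell(g)$.

At $p$ the automorphism group is $\Z_p^\times\times\Aut(M^{(0)},\gamma)$. The lattice $M^{(0)}$ is the completion of the fixed lattice $\langle1,\ldots,1,-\det M\rangle$. Let $g^{(0)}$ be the factor of $g$ with integral roots, and let $D^{(0)}$ and $I_p^{(0)}$ refer to $M^{(0)}$. Exactly $n-2$ eigenvalues of $\Ad\gamma$ have $p$-adic absolute value $q$, so $|D|_p=q^{n-2}|D^{(0)}|_p$. Hence $p$ contributes
\begin{equation}\label{eq:atp}
q^{n/2-1}\,|D|_p^{-1/2}\,(1-1/p)^{-1}\,I_p^{(0)}(g^{(0)}).
\end{equation}
Finally $\prod_\ell|D|_\ell^{-1/2}=|D|_\infty^{1/2}\ll1$, and Proposition \ref{uniform} bounds the product of the orbital integrals by $O(q^\epsilon)$.
\end{proof}

We return to the main case, and put $\Delta=\disc(f)\,\delta_+\delta_-$. For $\ba\in\Z_\ell^N$ with $\Delta\neq0$, define
\[
\nu_\ell(\ba)=|D|_\ell^{1/2}\sum\frac1{\mu_\ell(\Aut(M_\ell,\gamma))}\qquad(\ell\neq p).
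\]
Here the sum is over the semisimple local classes that have $M_\ell\cong\mathbb U^{10}\otimes\Z_\ell$, have characteristic polynomial $Q_g\Phi_r$, and satisfy \eqref{eq:det}. For $\ell=p$ we impose the slope decomposition of Definition \ref{def:pair} and divide the same expression by $q^9$. Thus $\nu_p=0$ if $p\mid a_1$. By Proposition \ref{uniform} and \eqref{eq:atp}, for every $\ell$,
\begin{equation}\label{eq:crude}
\nu_\ell(\ba)\ll_\epsilon\ell^{\epsilon(v_\ell(\Delta)+1)}.
\end{equation}
By Step 1 of that proposition, $\nu_\ell$ is constant on the class of $\ba$ modulo $\ell^{O(v_\ell(\Delta)+1)}$. Both statements are uniform in $q$.

Let $\inv_v$ denote the Hasse invariant. Define $\nu_\ell^-$ like $\nu_\ell$, with each term multiplied by $\inv_\ell(V_+)$, and put
\[
\kappa(\ba)=\inv_\infty(V_+)\prod_\ell\frac{\nu_\ell^-(\ba)}{\nu_\ell(\ba)}\in[-1,1].
\]
We set $\kappa=0$ if $r=1$ or if some $\nu_\ell$ vanishes.

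\begin{prop}\label{exact}
For $\ba\in\mathcal A$,
\[
\mathcal M(\ba)=\frac{2^{-r_-}\,q^9\,|D|_\infty^{1/2}}{(2\pi)^N\vol SO(r)}\,\big(1+\kappa(\ba)\big)\prod_\ell\nu_\ell(\ba),
\]
where $\vol SO(r)=\prod_{k=2}^r2\pi^{k/2}/\Gamma(k/2)$ and
\begin{equation}\label{eq:D}
|D|_\infty^{1/2}=2^{rr_-/2}\prod_{j<k}|z_j-z_k|\prod_j(4-z_j)^{r/2}z_j^{r_-/2}.
\end{equation}
\end{prop}

\begin{proof}
Formula \eqref{eq:D} follows by listing the eigenvalues of $\gamma$ on $\mathfrak g=\wedge^2V$. The real class is fixed by Definition \ref{def:pair}, and $\mu_\infty(H(\mathbb R))=(2\pi)^N\vol SO(r)$. It remains to decide which families of local classes come from a pair.

By \eqref{eq:det}, the determinants of the local spaces are global. So $V_-$ exists globally, and $V_+$ does if and only if
\begin{equation}\label{eq:coherent}
\prod_v\inv_v(V_+)=1 .
\end{equation}
Changing a hermitian line at one non-split place of $K^+$ changes the Hasse invariant of the underlying quadratic space and preserves its determinant \cite[Section 2]{Milnor}. Comparing with any global hermitian line, we see that $V_0$ exists globally if and only if $\prod_v\inv_v(V_0)=1$. The three local spaces add up to the completion of a fixed rational space, so this condition is equivalent to \eqref{eq:coherent}. When it holds, the local lattices glue to a global one, since the local class is unique for almost all $\ell$.

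Now sum \eqref{eq:genus} and use the product formula for $D$. For $r\geq2$ we have $\mathrm{Tam}(H)=2^{1-r_-}$, and we detect \eqref{eq:coherent} by the factor $\frac12\left(1+\prod_v\inv_v(V_+)\right)$. For $r=1$ the condition is empty and $\mathrm{Tam}(H)=\frac12$.
\end{proof}

The exponent $r/2$ in \eqref{eq:D} is the source of the Jacobi parameter. We must show that $\kappa$ and the finite places do not disturb it.

Call a prime $\ell$ \emph{wild} for $\ba$ in each of the following cases:
\begin{itemize}
\item $\ell<23$;
\item $\ell=p$ and $p\mid\Delta$;
\item $\ell\neq p$, and $f\bmod\ell$ has a root of multiplicity at least $3$, or a multiple root at $0$ or $4$;
\item $\ell\neq p$, and $\ell^2$ divides $\delta_+$ or $w$.
\end{itemize}
For $\ell\geq23$ with $\ell\nmid p\Delta$, put
\begin{equation}\label{eq:lambda}
\lambda_\ell(\ba)=\sum_{\substack{z\in\F_\ell\\ f(z)=0}}\left(\frac{z(z-4)}\ell\right)+\mathbf 1_{r=2}\left(\frac{-\delta_+}\ell\right).
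\end{equation}
For other $\ell$ put $\lambda_\ell=0$.

\begin{prop}\label{local}
Suppose that $\ell$ is not wild, and that $p\nmid a_1$ if $\ell=p$. Then $\nu_\ell=1+O(1/\ell)$. If $\ell\nmid p\Delta$, then $\nu_\ell=1+\lambda_\ell/\ell+O(\ell^{-2})$. If $\ell\mid\delta_+$ and $r\geq2$, then $\nu_\ell^-=O(1/\ell)$.
\end{prop}

\begin{proof}
If $\ell\nmid p\Delta$, there is one local class, and its volume is $|H^\circ(\F_\ell)|\,\ell^{-\dim H}$. This gives the second claim. With \eqref{eq:atp}, the same argument treats $\ell=p$.

Now let $\ell\mid\Delta$. By Hensel's lemma, the self-adjoint operator $\gamma+\gamma^{-1}+2$ splits $M_\ell$ into unimodular blocks. There is one block for each irreducible factor of $z(z-4)g(z)$ modulo $\ell$. The conditions \eqref{eq:det} concern the blocks at $4$ and $0$ separately, and they imply $M_\ell\cong\mathbb U^{10}\otimes\Z_\ell$. Hence $\nu_\ell$ is a product over the blocks. A block that does not contribute to $v_\ell(\Delta)$ gives $1+O(1/\ell)$ as before. Three cases remain.

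\textbf{Case 1: a double factor other than $z$ and $z-4$.} Let $\mathcal R^+$ be the corresponding local factor of $\Z_\ell[z]/(g)$. It is a quadratic order over an unramified ring of some degree $d$. Its overorders form a chain $\mathcal R_j^+$, with indices $\ell^{dj}$. The ring $\mathcal R=\mathcal R^+[\gamma]$ is \'etale of degree $2$ over $\mathcal R^+$.

The block is self-dual, so its multiplier ring is stable under the involution. It is therefore one of the rings $\mathcal R_j=\mathcal R\otimes_{\mathcal R^+}\mathcal R_j^+$. A fractional ideal of a quadratic order is locally free over its multiplier ring, so the block is free of rank one over $\mathcal R_j$. The norm $\mathcal R_j^\times\to(\mathcal R_j^+)^\times$ is onto, so there is exactly one self-dual form for each $j$.

Its automorphism group is smooth and connected, with Lie algebra $(\gamma-\gamma^{-1})\mathcal R_j^+$. The volume is $|\disc\mathcal R_j^+|_\ell^{1/2}(1+O(1/\ell))$. The block's share of $|D|_\ell^{1/2}$ is $|\disc\mathcal R^+|_\ell^{1/2}$. So the block gives
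\[
\sum_{j\geq0}\ell^{-dj}\,(1+O(1/\ell))=1+O(1/\ell).
\]

\textbf{Case 2: a simple root at $0$, with $r_-=0$.} The block is a unimodular binary lattice. Its determinant is prescribed, and the prescribed square class contains a unit because $\delta_-=w^2$. So the lattice exists and is unique. Its two rotations with the given eigenvalues are conjugate under a reflection. There is thus one class, of volume $1+O(1/\ell)$, and the block's share of $|D|_\ell$ is $1$.

\textbf{Case 3: a simple root at $4$, or a simple root at $0$ with $r_-=1$.} The two situations are symmetric, so we take the root at $4$. Then $v_\ell(\delta_+)=1$, and the block's share of $|D|_\ell^{1/2}$ is $\ell^{-r/2}$. Let $M_0$ and $M_+$ be the intersections of the block with $V_0$ and $V_+$.

On $M_0$, the element $1-\gamma$ is a uniformiser of a ramified quadratic extension. The discriminant groups of $M_0$ and $M_+$ are isomorphic as $\gamma$-modules, so they are killed by $1-\gamma$. Since $\det V_+$ has odd valuation, they have order $\ell$.

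There are two such hermitian lattices $M_0$, and their discriminant forms differ. Each has a unitary group of volume $2\ell^{-1/2}$. The lattice $M_+$ has the form $M'\perp\langle\ell u\rangle$, with $M'$ unimodular and $u$ a unit. It is determined by its determinant and its discriminant form. The two gluings of $M_0$ and $M_+$ are isomorphic. The automorphism group of the block has index $2$ in $U(M_0)\times O(M_+)$.

If $r=1$, only one $M_0$ fits, and $\mu_\ell(O(M_+))=1$. The volume is $\ell^{-1/2}$, so the block gives $1$.

If $r\geq2$, both fit. The Lie algebra of $O(M_+)$ is $\wedge^2M_+$, whose Gram determinant has valuation $r-1$. The reductive quotient of its special fibre is $O_{r-1}\times O_1$. Recalling the factor $\frac12$ in $\mu_\ell$, we get
\[
\mu_\ell(O(M_+))=2\ell^{-(r-1)/2}(1+O(1/\ell)).
\]
Each of the two classes therefore gives $\frac12+O(1/\ell)$. Their spaces $V_+$ have the same determinant and different discriminant forms, hence opposite Hasse invariants. This proves the claims for $\nu_\ell$ and $\nu_\ell^-$.
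\end{proof}

We now average over $\ba$. Write $\bE[F]=|\mathcal B|^{-1}\sum_{\ba\in\mathcal A}F(\ba)$, and let $\bP$ be the corresponding measure. Upper bounds for non-negative $F$ may be proved on the whole box. Every side of the box is longer than $\sqrt q$, so the classes modulo $d\leq\sqrt q$ are equidistributed in it with relative error $O(d/\sqrt q)$. Put
\[
\mathcal W=\prod_{\ell\text{ wild}}\ell^{v_\ell(\Delta)+1},\qquad \Pi=\prod_{\ell\mid\Delta}\Big(1+\frac1\ell\Big),\qquad \sigma_\ell(q)=\int_{\Z_\ell^N}\nu_\ell(\ba)\,d\ba .
\]

\begin{prop}\label{wild}
\leavevmode
\begin{enumerate}
\item[(i)] $\bP(\text{some prime }\ell>X\text{ is wild})\ll X^{-1}+q^{-1/7}$.
\item[(ii)] $\bE[\mathcal W^\eta]\ll1$ for some $\eta>0$, and $\bE[\Pi^k]\ll_k1$ for every $k\geq1$.
\item[(iii)] $\sigma_\ell(q)=1+O(\ell^{-3/2})$ for $\ell\neq p$, and $\sigma_p(q)=1+O(p^{-3/4})$. Moreover $\prod_\ell\sigma_\ell(q)\asymp1$.
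\end{enumerate}
\end{prop}

\begin{proof}
Fix $a_1,\ldots,a_{N-1}$, with $p\nmid a_1$ if $N\geq2$. Then $\Delta$ is a polynomial in $w$ of degree at most $20$, with leading coefficient $\pm N^Nq^{N-1}$. It is non-zero modulo $p$ too: for $N\geq2$ this follows from $\disc f\equiv a_1^2\disc(f-qz^N)$. Factoring it over $\overline\Q_\ell$, we see that
\begin{equation}\label{eq:roots}
\ell^k\mid\Delta\quad\text{confines $w$ to $O(1)$ classes modulo }\ell^{\lceil k/20\rceil}.
\end{equation}
In particular, for squarefree $d$,
\begin{equation}\label{eq:sqfree}
\bP(d\mid\Delta)\ll_\epsilon d^\epsilon\left(d^{-1}+q^{-1/2}\right).
\end{equation}
Recall also that $0<|\Delta|\leq q^{O(1)}$ on $\mathcal A$.

(i) The prime $p$ is covered by \eqref{eq:sqfree}, so let $\ell\neq p$ and $\ell\geq23$. We use a simple form of Ekedahl's sieve \cite{Ekedahl}. A triple root, or a multiple root at $0$ or $4$, forces $\ell$ to divide both $\Delta$ and
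\[
\Xi=\disc(f')\,f'(0)\,f'(4).
\]
The polynomial $\Xi$ does not involve $w$ and is non-zero modulo $\ell$. So this event has density $O(\ell^{-2})$, which deals with $\ell\leq\sqrt q$. Next, $\bP(\Xi=0)\ll1/q$. If $\Xi\neq0$, it has $O(1)$ prime factors above $\sqrt q$, and each divides $\Delta$ for a proportion $O(q^{-1/2})$ of the values of $w$.

The event $\ell^2\mid w$ has probability $O(\ell^{-2})$. Finally, consider $\ell^2\mid\delta_+$, where $0<\delta_+\ll q$. If $r\leq17$, then $\delta_+$ is linear, with a coefficient prime to $\ell$, in a coordinate whose range is $\asymp q$. We sum $O(\ell^{-2}+q^{-1})$ over $X<\ell\ll\sqrt q$.

If $r=18$, then $\delta_+=4q-w^2$. For $\ell\leq q^{1/3}$ we sum $O(\ell^{-2}+q^{-1/2})$. For larger $\ell$ we have $w^2+k\ell^2=4q$ with $1\leq k\leq4q^{1/3}$, and each $k$ gives $O(q^\epsilon)$ solutions.

(ii) The bound for $\Pi$ follows from \eqref{eq:sqfree} on expanding $\Pi^k$ as a sum over the squarefree divisors of $\Delta$.

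Let $\mathcal W_1$ be the product of the wild primes $\ell\geq23$ other than $p$. Let $d_0$ be the largest integer with $d_0^{k_0}\mid\Delta$, where $k_0\geq60$ is a constant so large that always $d_0^3\leq\sqrt q$. Then
\[
\mathcal W\ll\mathcal W_1^{k_0}\,d_0^{k_0}\,p^{2v_p(\Delta)} .
\]
By \eqref{eq:roots}, $\bP(d_0=d)\ll d^{-3+\epsilon}$ and $\bP(p^k\mid\Delta)\ll p^{-k/20}+q^{-1/2}$.

If $\mathcal W_1>X$, then $\mathcal W_1$ has a prime factor above $X$ or a divisor in $(X,X^2]$. Wildness at such a prime $\ell$ is a condition modulo $\ell^2$ of density $O(\ell^{-2})$. With (i), this gives $\bP(\mathcal W_1>X)\ll X^{-1/2}$ for $X\leq q^{1/8}$. All three factors are at most $q^{O(1)}$, so each has a bounded moment of some positive order. H\"older's inequality completes the proof of (ii).

(iii) The mean of $\lambda_\ell$ modulo $\ell$ is $O(1/\ell)$. Indeed, for $r\leq17$ and $z\neq0$ the value $f(z)$ is equidistributed, and $\sum_z\big(\frac{z(z-4)}\ell\big)=-1$. For $r=18$ we use $\sum_w\big(\frac{w^2-4q}\ell\big)=-1$. In both cases the set $\ell\mid\Delta$ has density $O(1/\ell)$.

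By \eqref{eq:crude}, \eqref{eq:roots} and Proposition \ref{local}, we have $\int\nu_\ell^4\ll1$. By H\"older's inequality, the wild set contributes $O(\ell^{-3/2})$ to $\sigma_\ell$ if $\ell\neq p$, and $O(p^{-3/4})$ if $\ell=p$. Proposition \ref{local} handles the rest.

It remains to show that $\sigma_\ell(q)\gg1$ for each fixed $\ell$. Let $\gamma$ act by $\mathrm{diag}(\tau_j,\tau_j^{-1})$ on $N$ of the ten hyperbolic planes. On the sum of the others, let it be the identity if $r$ is even, and the reflection in a root if $r$ is odd. Take the $\tau_j$ to be generic units, except that $\tau_1\in q\Z_p^\times$ when $\ell=p$. Choose $\tau_1$ so that $q\prod\tau_j$ is a square. Then $\delta_-=q\prod(1+\tau_j)^2/\tau_j$ is a square, and \eqref{eq:det} holds. The units can be taken from a finite set that does not depend on $q$. So $\nu_\ell\gg1$ on a ball whose radius does not depend on $q$.
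\end{proof}

The primes not dividing $\Delta$ contribute a value at $1$ of an Artin L-function. To control it, put
\[
S(X,X')=\sum_{X<\ell\leq X'}\frac{\lambda_\ell(\ba)}\ell .
\]

\begin{prop}\label{artin}
There is an $\eta>0$ such that $\bE\,|S(X,\infty)|\ll X^{-1/2}+q^{-\eta}$ for $1\leq X\leq q^{1/8}$. For each $k\geq1$, we have $\bE[e^{kS(1,Y)}]\ll_k1$ when $Y\leq\frac14\log q$ and when $Y=\infty$.
\end{prop}

\begin{proof}
\textbf{Step 1: small primes.} Expand the square of $S(X,q^{1/8})$ and average over the box. Each $\lambda_\ell$ is bounded, has period $\ell$ and has mean $O(1/\ell)$. Hence $\bE[S(X,q^{1/8})^2]\ll1/X$.

For the larger primes we treat the two terms of \eqref{eq:lambda} separately. Each is the trace of Frobenius in a self-dual representation $\rho_\ba$. For the first term, $\rho_\ba$ is induced from the quadratic character of $K/K^+$. For the second, it is the character of $\Q(\sqrt{-\delta_+})$. In Steps 2 to 4, $\lambda_\ell$ denotes one of these terms.

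\textbf{Step 2: coincidences are rare.} Fix $\ba$. We claim that $\rho_{\ba'}$ has a constituent in common with $\rho_\ba$ with probability $O(q^{-1/9})$.

Let $\rho_0$ be a constituent of $\rho_\ba$. For each prime $\ell\in(\frac12q^{1/8},q^{1/8}]$ not dividing $p\Delta(\ba)$, choose a sign $s_\ell$ such that $\rho_0(\mathrm{Frob}_\ell)$ is not the scalar $s_\ell$. If $\rho_0\subset\rho_{\ba'}$, then none of the events $\lambda_\ell(\ba')=s_\ell\dim\rho_{\ba'}$ occurs.

Each event is a condition modulo $\ell$ of density $\gg1$. This is clear for the second term. For the first, choose distinct roots $z_j\in\F_\ell$ with $\big(\frac{z_j(z_j-4)}\ell\big)=s_\ell$ and with $q\prod z_j$ a square. This is possible in $\gg\ell^N$ ways, because each pair of values of $\big(\frac z\ell\big)$ and $\big(\frac{z-4}\ell\big)$ occurs $\ell/4+O(1)$ times.

On the box, the events are pairwise independent up to an error $O(q^{-1/4})$. Chebyshev's inequality proves the claim.

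\textbf{Step 3: a large sieve.} We follow the method of Linnik, as used by Duke and Kowalski \cite{DK}. Extend $\lambda$ multiplicatively to squarefree integers $m$, and by zero to the others. Then
\[
\sum_m\lambda_m(\ba)\lambda_m(\ba')m^{-s}
\]
equals $L(s,\rho_\ba\otimes\rho_{\ba'})$ times an Euler product that is holomorphic and of size $q^{O(1)}$ for $\Re s\geq\frac34$. By Mackey's formula, this L-function is a product of Hecke L-functions. It is entire if there is no common constituent. In that case a contour shift and the convexity bound give
\[
\sum_m\lambda_m(\ba)\lambda_m(\ba')e^{-m/X_*}\ll q^{C}X_*^{3/4}
\]
for $X_*\geq2$, with an absolute constant $C$. In the other case we use the divisor bound $X_*(\log X_*)^{O(1)}$.

Let $|\beta_m|\leq1$ be real, and let $X_*\geq q^{4C+1}$. Write the absolute value below as a sign depending on $\ba$, and apply Cauchy--Schwarz in $m$. With Step 2, this gives
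\begin{equation}\label{eq:sieve}
\bE\,\Big|\sum_{m\leq X_*}\beta_m\lambda_m(\ba)\Big|\ll q^{-1/18}X_*(\log X_*)^{O(1)}.
\end{equation}
Fix an integer $j\geq8(4C+1)$, and let $q^{1/8}\leq X<X'\leq2X$. Then
\[
S(X,X')^j=j!\sum_m\frac{\lambda_m}m+O(1/X),
\]
where $m$ runs over the products of $j$ distinct primes in $(X,X']$. Applying \eqref{eq:sieve} with $X_*=(2X)^j$, we get
\[
\bE\,|S(X,X')|\ll q^{-1/(18j)}(\log X)^{O(1)} .
\]
Put $X_1=\exp(q^{\eta_0})$, with $\eta_0>0$ small. Summing over dyadic ranges gives $\bE\,|S(q^{1/8},X_1)|\ll q^{-\eta}$.

\textbf{Step 4: very large primes.} The effective Chebotarev theorem \cite{LO} gives
\[
\sum_{\ell\leq X}\lambda_\ell\log\ell\ll X^{\beta}+Xe^{-c\sqrt{\log X}}\qquad(X\geq X_1).
\]
Here $\beta$ is the possible exceptional zero of the zeta function of a field of bounded degree and discriminant $q^{O(1)}$. By the theorems of Stark \cite{Stark} and Siegel, $1-\beta\gg_\epsilon q^{-\epsilon}$. Hence $S(X_1,\infty)\ll1/q$. This proves the first assertion.

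\textbf{Step 5: exponential moments.} For $Y\leq\frac14\log q$, the function $e^{kS(1,Y)}$ has period at most $\sqrt q$. Its mean is $\prod_{\ell\leq Y}(1+O_k(\ell^{-2}))\ll_k1$.

For $Y=\infty$, the standard upper bound for Hecke L-functions at $1$ gives $e^{S(1,\infty)}\ll(\log q)^{O(1)}$ on $\mathcal A$. Let $X=(\log q)^{C_k}$, with $C_k$ large. By the first assertion, the set where $|S(X,\infty)|>1$ contributes $O(1)$. Off this set, Mertens' theorem gives $S(1,\infty)=S(1,\frac14\log q)+O_k(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lattice}]
We may pass to a subsequence along which $p$ is constant or tends to infinity. Let $Y\geq23$ be fixed, with $Y\geq p$ if $p$ is constant. Put $\mathfrak s_Y=\prod_{\ell\leq Y}\nu_\ell$ and $\mathfrak s_\infty=\prod_\ell\nu_\ell$. By \eqref{eq:crude} and Proposition \ref{local},
\[
\mathfrak s_Y\ll_\epsilon e^{S(1,Y)}\,\Pi^{O(1)}\,\mathcal W^\epsilon ,
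\]
and the same holds with $Y=\infty$. By Propositions \ref{wild} and \ref{artin}, both $\bE[\mathfrak s_Y^2]$ and $\bE[\mathfrak s_\infty^2]$ are bounded independently of $Y$ once $q$ is large.

Outside a set of probability $O(1/Y)+o(1)$, no prime above $Y$ is wild. Then
\[
\log\prod_{\ell>Y}\nu_\ell=S(Y,\infty)+O\Big(\frac1Y+\sum_{\ell\mid\Delta,\ \ell>Y}\frac1\ell\Big).
\]
By \eqref{eq:sqfree} and Proposition \ref{artin}, the right side has mean absolute value $O(Y^{-1/2})+o(1)$.

Only $(\log q)^{O_Y(1)}$ integers of size $O(q)$ have no prime factor above $Y$, and $\delta_+$ takes each value with probability $O(q^{-1/2})$. So $\delta_+$ has a prime factor above $Y$, outside a set of probability $o(1)$. If that prime is not wild, Proposition \ref{local} gives $\kappa\ll1/Y$.

Thus $(1+\kappa)\prod_{\ell>Y}\nu_\ell$ tends to $1$ in probability as $q\to\infty$ and then $Y\to\infty$. By Cauchy--Schwarz and the second moment bounds,
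\begin{equation}\label{eq:truncate}
\lim_{Y\to\infty}\limsup_{q\to\infty}\bE\,\big|(1+\kappa)\mathfrak s_\infty-\mathfrak s_Y\big|=0 .
\end{equation}

It remains to sum $\phi\,|D|_\infty^{1/2}\,\mathfrak s_Y$. Restrict $\mathfrak s_Y$ to the set where $v_\ell(\Delta)\leq k$ for all $\ell\leq Y$. By \eqref{eq:roots} and the moment bounds, the resulting errors in the sum and in the $\sigma_\ell$ tend to $0$ as $k\to\infty$. The restricted function is bounded and periodic, with a bound and a period that do not depend on $q$.

We may now drop the condition that $f$ is irreducible. Indeed, a reducible $f$ with $p\nmid a_1$ has a monic integral factor with roots in $[0,4]$. Such factors form a finite set, so this has probability $O(q^{-1/2})$. The condition $p\nmid a_1$ is built into $\nu_p$ if $p$ is constant, and fails with probability $o(1)$ otherwise.

What is left is a Riemann sum in each residue class. Its variables are $a_i/q$ and $w/q^{(1+r_-)/2}$. The Jacobian of these variables with respect to the roots is $\prod_{j<k}|z_j-z_k|$ for odd $r$, and $\frac12\prod_{j<k}|z_j-z_k|\prod_jz_j^{-1/2}$ for even $r$. Multiplying by \eqref{eq:D}, we obtain a multiple of the density
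\[
\prod_{j<k}(z_j-z_k)^2\prod_j(4-z_j)^{r/2}z_j^{b}.
\]
Since $z_j=4(1-x_j)$, this is the Jacobi density with parameters $(r/2,b)$. Proposition \ref{exact}, Proposition \ref{wild}(iii) and \eqref{eq:truncate} now give the theorem, with
\begin{equation}\label{eq:series}
\mathfrak S_r(q)=\sigma_\infty\prod_\ell\sigma_\ell(q)\asymp1,
\end{equation}
where
\[
\sigma_\infty=\frac{2^{rr_-/2}}{2\,N!\,(2\pi)^N\vol SO(r)}\int_{[0,4]^N}\prod_{j<k}(z_j-z_k)^2\prod_j(4-z_j)^{r/2}z_j^b\,dz .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The unimodular pairs with $\Phi=\Phi_r$ and $R=0$ correspond exactly to curves in $\mathcal F_q(r)$, with the same points $x_j$. The pair of any other curve in $\mathcal F_q(r)$ has $(T-1)^r\mid\Phi$. Automorphism groups have bounded order, and each pair comes from $O(1)$ surfaces. By \eqref{eq:proportion} and Theorem \ref{lattice}, it suffices to show that the following two sets of pairs have mass $O(q^{18-r/2+\epsilon})$.

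First take the pairs with $(T-1)^r\mid\Phi$ and $\Phi\neq\Phi_r$. The degree of $\Phi$ is even. So either $\deg\Phi\geq r+2$, or $r$ is odd and $\Phi=\Phi_{r+1}$. In both cases there are $O(q^{(18-r)/2})$ possible polynomials $f$; in the second case this uses the fact that $\delta_-$ is a square. By Proposition \ref{upper}, each accounts for mass $O(q^{9+\epsilon})$.

Next take the pairs with $\Phi=\Phi_r$ and $R\neq0$. The root lattice $R$ has rank at most $18$, so its determinant is bounded and has no prime factor above $19$. Hence $(R^\perp,\gamma)$ is a pair of rank at most $19$, in one of finitely many genera, with the same $f$. It determines $(M,\gamma)$ up to $O(1)$ choices. By Proposition \ref{upper}, each of the $O(q^{(19-r)/2})$ polynomials accounts for mass $O(q^{17/2+\epsilon})$. This proves the formula for ordinary curves.

Finally, $E$ is ordinary exactly when the Hasse invariant of its surface is non-zero. This invariant is the coefficient of $x^{p-1}t^{p-1}$ in $(x^3+Ax+B)^{(p-1)/2}$. It is a polynomial of degree less than $p$ in the coefficients of $A$ and $B$. It is not identically zero, because we have just shown that ordinary curves exist for large $q$. So the non-ordinary curves have proportion $O(p/q)$. For $q\geq p^3$ this is $O(q^{-2/3})$, which is negligible when $r=2$.
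\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\deg\Lambda_E=20$, then up to a constant of modulus $1$,
\[
e^{-10i\theta}\Lambda_E(e^{i\theta})=\Big(2\sin\frac\theta2\Big)^r\Big(2\cos\frac\theta2\Big)^{r_-}\prod_{j=1}^N4\Big(x_j-\sin^2\frac\theta2\Big).
\]
Hence
\[
|c_r|=2^{20-r}\prod_jx_j,\qquad \Big|\frac{c_{r+2}}{c_r}\Big|=\frac r{24}+\frac{r_-}8+\sum_j\frac1{4x_j}.
\]
For $0\leq h\leq s$, the product $|c_r|^{s-h}|c_{r+2}|^h$ is therefore a continuous function on $[0,1]^N$. It is also bounded on the negligible set of curves with $\deg\Lambda_E<20$. Apply Theorem \ref{main} to this function and to $\phi=1$. Then absorb $\prod_jx_j^s$ into the Jacobi weight, and use Selberg's integral for the ratio of the normalising constants.
\end{proof}

\section{Proof of Theorem \ref{sha}}

By the proof of Theorem \ref{main}, we may restrict to curves with $\Phi=\Phi_r$ and $R=0$. Let $M_+=M\cap V_+$. The N\'eron--Severi lattice of the surface over $\F_q$ is $\mathbb U\perp M_+$, and its Brauer group is $\Sha(E)$. The Tate conjecture holds for ordinary K3 surfaces, so the Artin--Tate formula \cite{Milne} gives
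\[
|\Sha(E)|\cdot|\det M_+|=2^{r_-}\delta_+ .
\]
Hence $\ell$ divides $|\Sha(E)|$ whenever the following local conditions hold:
\begin{equation}\label{eq:star}
v_\ell(\delta_+)=2,\qquad \ell\nmid\disc(f)\,\delta_-,\qquad M_+\otimes\Z_\ell\text{ is unimodular}.
\end{equation}
Let $\nu_\ell^*$ be the part of $\nu_\ell$ that comes from the local classes satisfying \eqref{eq:star}, and let $\sigma_\ell^*(q)$ be its integral over $\Z_\ell^N$.

\begin{prop}\label{star}
Let $2\leq r\leq17$, $\ell\geq23$ and $\ell\neq p$. Then
\[
\sigma_\ell^*(q)=\ell^{-r-2}\,(1+O(1/\ell)).
\]
\end{prop}

\begin{proof}
Since $r\leq17$, we can use $\delta_+$ in place of one of the coordinates on $\Z_\ell^N$. The condition $v_\ell(\delta_+)=2$ then has measure $\ell^{-2}(1-1/\ell)$. The polynomial $\disc(f)\,\delta_-$ does not vanish identically on the hyperplane $\delta_+=0$ over $\overline\F_\ell$, because the roots of $f$ other than $4$ can be chosen freely. So the second condition in \eqref{eq:star} removes a proportion $O(1/\ell)$.

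For the remaining $\ba$, use the blocks of Proposition \ref{local}. All blocks except the one at $4$ give $1+O(1/\ell)$. If $M_+$ is unimodular, the block at $4$ is the orthogonal sum of $M_+$ and a unimodular binary lattice. Their prescribed determinants have even valuation. As in Case 2 of that proposition, there is exactly one such class, and its automorphism group has volume $1+O(1/\ell)$. The block's share of $|D|_\ell^{1/2}$ is $|\delta_+|_\ell^{r/2}=\ell^{-r}$. Hence $\nu_\ell^*=\ell^{-r}(1+O(1/\ell))$ on this set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sha}]
Fix $\ell$. Proposition \ref{exact} holds for the pairs satisfying \eqref{eq:star}, if we restrict the sums defining $\nu_\ell$ and $\nu_\ell^-$ accordingly. We have $0\leq\nu_\ell^*\leq\nu_\ell$. The function $\nu_\ell^*$ is periodic, because the bijection in Step 1 of Proposition \ref{uniform} preserves $M_+$.

Take $Y>\ell$ in the proof of Theorem \ref{lattice}. That proof then applies without change, with $\sigma_\ell^*(q)$ in place of $\sigma_\ell(q)$. The pairs discarded in the proof of Theorem \ref{main} remain negligible. So the proportion of $\mathcal F_q(r)$ satisfying \eqref{eq:star} is
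\[
\frac{\sigma_\ell^*(q)}{\sigma_\ell(q)}+o(1).
\]
By Propositions \ref{wild}(iii) and \ref{star}, this is at least $\ell^{-r-2}(1-C/\ell)+o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAGG} J. Achter, S. A. Altu\u g, L. Garcia and J. Gordon, \emph{Counting abelian varieties over finite fields via Frobenius densities}, Algebra Number Theory 17 (2023).

\bibitem{AA} A. Aizenbud and N. Avni, \emph{Representation growth and rational singularities of the moduli space of local systems}, Invent. Math. 204 (2016).

\bibitem{ABKSW} T. Assiotis, T. Bothner, J. P. Keating, N. Simm and F. Wei, \emph{Painlev\'e representations for joint moments of characteristic polynomials from the orthogonal and unitary symplectic groups}, arXiv:2610.29947.

\bibitem{AGKW} T. Assiotis, M. A. Gunes, J. P. Keating and F. Wei, \emph{Joint moments of characteristic polynomials from the orthogonal and unitary symplectic groups}, arXiv:2508.09910.

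\bibitem{BKLPR} M. Bhargava, D. M. Kane, H. W. Lenstra, B. Poonen and E. Rains, \emph{Modeling the distribution of ranks, Selmer groups, and Shafarevich--Tate groups of elliptic curves}, Camb. J. Math. 3 (2015); numbering as in arXiv:1304.3971.

\bibitem{BT} S. Brandhorst and Y. Takada, \emph{Pointless K3 surfaces over finite fields}, arXiv:2611.06366.

\bibitem{CKRS} J. B. Conrey, J. P. Keating, M. O. Rubinstein and N. C. Snaith, \emph{On the frequency of vanishing of quadratic twists of modular L-functions}, in Number Theory for the Millennium I, A K Peters, 2002.

\bibitem{CRSW} J. B. Conrey, M. O. Rubinstein, N. C. Snaith and M. Watkins, \emph{Discretisation for odd quadratic twists}, in Ranks of Elliptic Curves and Random Matrix Theory, Cambridge Univ. Press, 2007.

\bibitem{Delaunay} C. Delaunay, \emph{Heuristics on Tate--Shafarevitch groups of elliptic curves defined over $\Q$}, Experiment. Math. 10 (2001).

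\bibitem{DK} W. Duke and E. Kowalski, \emph{A problem of Linnik for elliptic curves and mean-value estimates for automorphic representations}, Invent. Math. 139 (2000).

\bibitem{Ekedahl} T. Ekedahl, \emph{An infinite version of the Chinese remainder theorem}, Comment. Math. Univ. St. Pauli 40 (1991).

\bibitem{EJ} A.-S. Elsenhans and J. Jahnel, \emph{On the characteristic polynomial of the Frobenius on \'etale cohomology}, Duke Math. J. 164 (2015).

\bibitem{FLR} T. Feng, A. Landesman and E. Rains, \emph{The geometric distribution of Selmer groups of elliptic curves over function fields}, Math. Ann. 387 (2023).

\bibitem{Gekeler} E.-U. Gekeler, \emph{Frobenius distributions of elliptic curves over finite prime fields}, Int. Math. Res. Not. (2003).

\bibitem{Gunes} M. A. Gunes, \emph{Characteristic polynomials of orthogonal and symplectic random matrices, Jacobi ensembles \& L-functions}, arXiv preprint, 2022.

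\bibitem{KS} N. M. Katz and P. Sarnak, \emph{Random Matrices, Frobenius Eigenvalues, and Monodromy}, Amer. Math. Soc., 1999.

\bibitem{LO} J. C. Lagarias and A. M. Odlyzko, \emph{Effective versions of the Chebotarev density theorem}, in Algebraic Number Fields, Academic Press, 1977.

\bibitem{MaYap} Z. Y. Ma, J. W. Yap, J. Achter and J. Gordon, \emph{On the pointwise convergence of the number of abelian varieties over $\F_p$ with fixed trace}, arXiv:2601.20824.

\bibitem{Miller} S. J. Miller, \emph{Investigations of zeros near the central point of elliptic curve L-functions}, with an appendix by E. Due\~nez, Experiment. Math. 15 (2006).

\bibitem{Milne} J. S. Milne, \emph{On a conjecture of Artin and Tate}, Ann. of Math. 102 (1975).

\bibitem{Milnor} J. Milnor, \emph{On isometries of inner product spaces}, Invent. Math. 8 (1969).

\bibitem{PPVW} J. Park, B. Poonen, J. Voight and M. M. Wood, \emph{A heuristic for boundedness of ranks of elliptic curves}, J. Eur. Math. Soc. 21 (2019).

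\bibitem{ST} S. W. Shin and N. Templier, \emph{Sato--Tate theorem for families and low-lying zeros of automorphic L-functions}, with appendices by R. Kottwitz and by R. Cluckers, J. Gordon and I. Halupczok, Invent. Math. 203 (2016).

\bibitem{Snaith} N. C. Snaith, \emph{Derivatives of random matrix characteristic polynomials with applications to elliptic curves}, J. Phys. A 38 (2005).

\bibitem{Stark} H. M. Stark, \emph{Some effective cases of the Brauer--Siegel theorem}, Invent. Math. 23 (1974).

\bibitem{Taelman} L. Taelman, \emph{Ordinary K3 surfaces over a finite field}, J. Reine Angew. Math. 761 (2020); numbering as in arXiv:1711.09225.

\bibitem{Watkins} M. Watkins, \emph{Some heuristics about elliptic curves}, Experiment. Math. 17 (2008).

\bibitem{Weil} A. Weil, \emph{Adeles and Algebraic Groups}, Birkh\"auser, 1982.

\bibitem{Zassenhaus} H. Zassenhaus, \emph{On the spinor norm}, Arch. Math. 13 (1962).

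\end{thebibliography}
\end{document}
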